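# Efficient Universal Inductive Inference of Quantum Sources with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiroka, Hsieh, and Shirakawa [arXiv 2026] extended Solomonoff induction to entangled quantum sources. Their learner has optimal round complexity but no efficiency guarantee, and they showed that one-way puzzles rule out an efficient learner for all time-bounded sources. We ask what happens when the *memory* of the source is also bounded.

Suppose that the source has an unknown $s$-bit description, runs in time $t$, emits $n$ qubits per round, and carries $k$ qubits between rounds. For error $\epsilon$ and failure probability $\delta$, we give a learner with the optimal round complexity $O(s\epsilon^{-2}\delta^{-1})$. It acts only on the last $\ell=O((s+k)\epsilon^{-2}\delta^{-1})$ registers and runs in time $2^{O(s+n)}\ell^{O(k)}\mathrm{poly}(t)$. The source need not be stationary, mixing, or pure.

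As a second result, we treat sources with unbounded memory. If each of $N$ hypotheses has efficiently computable modular Hamiltonians, then inference among them costs only a factor polynomial in $N$, $2^n$, the history length, and the accuracy parameters. Both results rest on an implementation of the rotated Petz map whose cost is polynomial in the *logarithm* of the condition number of the reference state.

## 1 Introduction

A universal predictor has two computational costs. It must consider many hypotheses, and it must work out what each of them predicts. In classical Solomonoff induction [Sol64], combining the hypotheses adds almost nothing, since the predictor only adds and divides their likelihoods. If the hypotheses have $k$ bits of memory, the forward algorithm [Rab89] computes these likelihoods with overhead $2^{O(k)}$.

Hiroka, Hsieh, and Shirakawa [HHS26] introduced a quantum version of this task. The learner holds one copy of the past registers of an unknown source. It must append the next register, with the correct entanglement to the past. They solve the task by applying the rotated Petz map of a universal mixture. They also prove that no efficient learner exists if one-way puzzles exist. Their hard source emits a puzzle while remembering its answer, so it uses a large memory.

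For sources with small memory, this obstacle disappears but another one remains. The past cannot be read without disturbance, and the states predicted by different hypotheses do not commute. There is no list of likelihoods to update. The Petz map involves the inverse square root of a mixture whose eigenvalues are exponentially small. General-purpose algorithms for it [GLMQW22] therefore take exponential time, even for two product-state hypotheses. This leads to our question:

> *Is universal quantum inductive inference efficient for sources with small memory, as it is classically? Or does combining noncommuting hypotheses have an exponential cost of its own?*

We show that efficient inference is possible, with no loss in round complexity.

### 1.1 Our Results

A source has *memory $k$* if it generates each $n$-qubit register by applying a channel to a $k$-qubit memory. The channel may change in every round, and it may use and discard any number of ancillas. As in [HHS26], an unknown $s$-bit program describes the source within time $t$, and the registers are measured by arbitrary instruments.

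**Theorem 1.1 (Bounded memory, Restated in Theorem 4.7).** *For sources with memory $k\ge1$, there is a learner with round complexity $O(s/(\epsilon^2\delta))$. It acts only on the last $\ell=O((s+k)/(\epsilon^2\delta))$ registers, and its running time is*
$$2^{O(s+n)}\cdot \ell^{O(k)}\cdot\mathrm{poly}(t).$$

The round complexity is optimal, because the lower bound of [HHS26] holds for product sources. When $s,n=O(\log t)$, the running time is polynomial in two regimes:

- constant memory and inverse-polynomial $\epsilon,\delta$;
- memory $O(\log t/\log\log t)$ and inverse-polylogarithmic $\epsilon,\delta$.

By comparison, running the learner of [HHS26] with general-purpose algorithms takes time exponential in $ns/(\epsilon^2\delta)$.

Appendix A shows that superpolynomial dependence on $s$ and on $k$ is unavoidable if one-way functions exist. We do not know whether $\ell^{O(k)}$ can be improved to $2^{O(k)}\mathrm{poly}(\ell)$.

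**Sources with unbounded memory.** We call a source *explicit* if the regularized logarithms of its prefix states can be block-encoded efficiently (Definition 4.2). This is the quantum analogue of having computable likelihoods. It holds whenever the prefix states have efficient diagonalizing circuits and computable eigenvalues. With identity instruments, examples include stabilizer states, fermionic Gaussian states, and pure matrix product states of polynomial bond dimension.

**Theorem 1.2 (Explicit sources, Restated in Theorem 4.8).** *For any list of $N$ explicit sources, there is a learner with round complexity $O(\log(2N)/(\epsilon^2\delta))$. Its running time in round $i$ is $\mathrm{poly}(N,2^n,i,t,1/\epsilon,1/\delta)$.*

The list may contain sources of different kinds, whose mixture has none of the structure of its components.

### 1.2 Related Works

**Inductive inference.** The task, and the idea of telescoping the recovery inequality of [JRSWW18] against a dominating mixture, are due to [HHS26]. Hirahara and Nanashima [HN26] obtain efficient classical induction under a complexity-theoretic assumption. Our upper bounds are unconditional. Sharan, Kakade, Liang, and Valiant [SKLV18] showed that a short window suffices to predict a classical hidden Markov source on average. Our use of epochs is a quantum form of their observation.

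**Algorithms for recovery maps.** The Petz algorithm of [GLMQW22] and the Uhlmann algorithms of [UNWT25] have costs that grow polynomially with an inverse eigenvalue or a rank. For our states, both are exponential in the number of registers. Under approximate Markov conditions one can work on small regions instead, as in [Kim17, HIY26]. In our setting, treating even one epoch by brute force takes time exponential in $1/\epsilon^2$.

**Techniques.** We use quantum singular value transformation [GSLW19], and the standard reduction of a noncommutative rational formula to one matrix inverse [HW15], to which we add norm estimates. Our trees are inspired by nested entanglement swapping [BDCZ98] and partition tree weighting [VWBG13].

## 2 Technical Overview

### 2.1 From Inference to Logarithms

We restart the reference state every $\ell$ rounds. Forgetting a $k$-qubit memory and the identity of the source costs only $O(s+k)$ in relative entropy, which is small per round.

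The Kraus operators of the averaged Petz map of $\nu$, with marginal $\mu$, are short linear combinations of the unitaries $\nu^{\mathrm i\theta}\mu^{-\mathrm i\theta}$. It therefore suffices to block-encode $\ln\nu$ and $\ln\mu$, with small error on average over those states.

To take the logarithm of a mixture, we write it as an integral of resolvents over all scales. At each scale we clip every component at a polynomial multiple of that scale. The resolvent is then well conditioned, and a trace inequality shows that clipping has little effect on average. This gives Theorem 1.2.

### 2.2 Logarithms for Bounded Memory

The output of a bounded-memory source arises from the Choi states of its channels by entanglement swapping. We arrange the swaps in a binary tree and soften each projection to an invertible filter $A_v$. This gives a recursion $\tau_v=A_v(\tau_{v'}\otimes\tau_{v''})A_v$.

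The overhead of computing $\ln\tau_v$ multiplies over the $\log\ell$ levels. It must therefore depend neither on $\|\ln\tau_v\|$ nor on the precision. We can achieve this for the operation $\sigma\mapsto\sigma g\sigma$, where the well-conditioned factor $g$ is on the inside. In the tree, however, the filter is on the outside.

To bridge the two, we attach to each vertex a ladder of operators $\tau_{v,j}$ that resemble $\tau_v^{2^{-j}}$. Consecutive rungs differ by an inside factor, which can be computed from the children. Every chain of dependencies has length $O(\log\ell)$. The whole computation is one rational formula, and we evaluate it with a single matrix inversion.

## 3 Preliminaries

### 3.1 Basic Notations

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $\mathsf{TD}$ for trace distance, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. The relative entropy $D$ is in nats. Identity tensor factors are often omitted. Every bipartite state satisfies $\rho_{\mathsf{AB}}\le\dim(\mathsf B)\,\rho_{\mathsf A}\otimes I$.

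Define
$$a(u)=\frac{e^u}{1+e^u},\qquad b(u)=\frac1{2\cosh(u/2)}.$$
Then $a'=b^2$, $a(u)=e^{u/2}b(u)$, $0<b\le\frac12$, and
$$b(2u)=\frac{b(u)^2}{1-2b(u)^2}.\tag1$$
We use the standard integrals
$$\int_{\mathbb R} e^{\mathrm i\theta u}b(u)\,du=\frac{\pi}{\cosh\pi\theta}\qquad(|\mathrm{Im}\,\theta|<\tfrac12),\tag2$$
$$\int_{\mathbb R} e^{zE}\big[a(H'-E)-a(H-E)\big]dE=\frac{\pi}{\sin\pi z}\big(e^{zH'}-e^{zH}\big)\qquad(|\mathrm{Re}\,z|<1),\tag3$$
$$a(u)=\frac12+\int_0^\infty\frac{\sin\theta u}{\sinh\pi\theta}\,d\theta.\tag4$$
Identity (3) also holds for noncommuting Hermitian matrices $H,H'$: compare each with $0$ and subtract.

**Grids.** Let $\Gamma=\Delta\mathbb Z\cap[-L,L)$, where $L/\Delta\in\mathbb N$. The isometry $\iota:\mathbb C^\Gamma\to L^2(\mathbb R)$ sends $|E\rangle$ to $\Delta^{-1/2}\mathbf 1_{[E,E+\Delta)}$. For a family of matrices $(X_E)_{E\in\mathbb R}$, let $\mathrm{Col}\,X$ send a vector $\psi$ to the function $E\mapsto X_E\psi$, and put
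$$\mathrm{col}\,X=\sqrt\Delta\sum_{E\in\Gamma}|E\rangle\otimes X_E,\qquad \mathrm{diag}\,X=\sum_{E\in\Gamma}|E\rangle\langle E|\otimes X_E.$$
If $[E]$ denotes $E$ rounded down to the grid, then
$$\|\iota\,\mathrm{col}\,X-\mathrm{Col}\,X\|^2\le\int_{-L}^{L}\|X_E-X_{[E]}\|^2dE+\int_{|E|>L}\|X_E\|^2dE.\tag5$$

### 3.2 Quantum Information

For a positive definite state $\nu$ on $\mathsf{BC}$ with marginal $\mu$ on $\mathsf B$, the averaged rotated Petz map is
$$\mathcal R_\nu(X)=\frac\pi2\int_{\mathbb R}\frac{d\theta}{\cosh^2\pi\theta}\;\nu^{\frac12+\mathrm i\theta}\mu^{-\frac12-\mathrm i\theta}(X\otimes I)\,\mu^{-\frac12+\mathrm i\theta}\nu^{\frac12-\mathrm i\theta}.$$
The next lemma is the recovery inequality for the reference state $\rho_{\mathsf P}\otimes\nu$.

**Lemma 3.1 ([JRSWW18]).** *Every state $\rho_{\mathsf{PBC}}$ satisfies*
$$-2\ln F\big(\rho_{\mathsf{PBC}},\mathcal R_\nu(\rho_{\mathsf{PB}})\big)\le D(\rho_{\mathsf{PBC}}\|\rho_{\mathsf P}\otimes\nu)-D(\rho_{\mathsf{PB}}\|\rho_{\mathsf P}\otimes\mu).$$

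### 3.3 Quantum Algorithms

An operator $X$ is *$\mathsf T$-efficient* if $\|X\|\le\mathrm{poly}(\mathsf T)$ and the following holds. For every $\xi\in(0,1)$, we can compute in time $\mathrm{poly}(\mathsf T/\xi)$ a circuit $U$ and a number $\alpha\le\mathrm{poly}(\mathsf T/\xi)$ with $\|X-\alpha\langle0|U|0\rangle\|\le\xi$. The input and output ancillas may have different sizes.

**Lemma 3.2 (Standard consequences of [GSLW19]).**

1. *Computable matrices of polynomial dimension and norm are efficient. So are density matrices prepared by polynomial-size circuits.*
2. *Each of the following operations preserves efficiency: a sum or direct sum of polynomially many terms, a product of two terms, an adjoint, an inverse of polynomial norm, and $H\mapsto e^{\mathrm i\theta H}$ for Hermitian $H$ and polynomially bounded $\theta$.*
3. *If $X$ is $\mathsf T$-efficient, then a circuit of size $\mathrm{poly}(\mathsf T/\eta)$ block-encodes, with $\alpha=1$ and error $\eta$, an operator $Y$ obtained from $X$ by replacing each singular value $x$ by $p(x)\in[-1,1]$. Here $p(x)\ge1-\eta$ for $x\ge\frac12$.*

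We nest this lemma only a constant number of times. By (4), it also shows that $a(H)$ is efficient when $H$ is.

**Definition 3.3 (Tractable State).** A positive definite state $\mu$ is *$\mathsf T$-tractable* if $\|\ln\mu\|\le\mathrm{poly}(\mathsf T)$ and, for every $\eta\in(0,1)$, we can construct a $(\mathsf T/\eta)$-efficient Hermitian $\widetilde H$ with
$$\|(\widetilde H-\ln\mu)\mu^{1/2}\|_2\le\eta.$$

## 4 Efficient Universal Quantum Inductive Inference

We define the task in Section 4.1 and state our tools in Section 4.2. Sections 4.3 and 4.4 construct the two learners.

### 4.1 Definition of the Task

A source is a state on $n$-qubit registers $\mathsf R_1,\dots,\mathsf R_m$. An instrument $\mathcal I_j$ acts on $\mathsf R_j$ and writes its outcome $x_j$ to a classical register $\mathsf X_j$. We assume that the instruments have circuits of size at most $t$ and outcomes of at most $n$ bits. Otherwise, enlarge $t$ and $n$ in the time bounds.

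Put $\mathsf O_j=\mathsf R_j\mathsf X_j$ and $d=\dim\mathsf O_j=4^n$. Let $\rho_i$ be the state of $\mathsf O_1\cdots\mathsf O_i$ after the instruments are applied.

Following [HHS26], in round $i$ the learner receives the parameters, the instruments $\mathcal I_1,\dots,\mathcal I_i$, the outcomes $x=x_{<i}$, and one copy of the conditional state $\rho_{i-1|x}$. It *fails* if its output is more than $\epsilon$ from $\rho_{i|x}$ in trace distance. It has *round complexity* $r$ on a class of sources if, for every source in the class and every $m\ge r$, it fails with probability at most $\delta$ over $i\gets[m]$ and $x$.

**Definition 4.1 (Source with Memory $k$).** Let $\mathsf M$ be a $k$-qubit register. A source belongs to $\mathcal C_{n,m}[s,t,k]$ if it is obtained by applying channels $\mathcal G_j:\mathsf M\to\mathsf R_j\mathsf M$ in order to $|0^k\rangle$ and then discarding $\mathsf M$. The circuits for $\mathcal G_1,\dots,\mathcal G_m$ must be printed within $t$ steps by a Turing machine of description length at most $s$.

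**Definition 4.2 (Explicit Source).** A source is *$t$-explicit* for given instruments if $\ln(\rho_i+d^{-i}I)$ is $(t+ni)$-efficient, uniformly in $i$.

### 4.2 Tools

The first two tools are proved in Section 5, and the third in Section 6.

**Lemma 4.3 (Compression).** *Let $\tau>0$ with $\mathrm{Tr}\,\tau\le\mathrm{poly}(\mathsf T)$, and suppose that $\ln\tau$ and $W$ are $\mathsf T$-efficient. If $\mu=W^\dagger\tau W$ is a state with $\|\ln\mu\|\le\mathrm{poly}(\mathsf T)$, then $\mu$ is $\mathsf T$-tractable.*

**Theorem 4.4 (Recovery).** *Let $\nu_{\mathsf{BC}}$ and its marginal $\mu_{\mathsf B}$ be $\mathsf T$-tractable. Suppose that $\dim\mathsf C=d$ and $\nu\ge\gamma\,\mu\otimes I/d$. In time $\mathrm{poly}(\mathsf T,d,1/\gamma,1/\eta)$ we can construct a circuit for a channel $\widetilde{\mathcal R}$ such that $\widetilde{\mathcal R}$ and $\mathcal R_\nu$ have Stinespring isometries with*
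$$\|(\widetilde V-V)\mu^{1/2}\|_2\le\eta.$$

**Theorem 4.5 (Filter Trees).** *Let $\kappa,\chi\ge2$, and consider a complete binary tree of height $q\ge1$. Each leaf $v$ has its own register and a $\mathsf T$-efficient operator $\tau_v$ with $\kappa^{-1}\le\tau_v\le\kappa$. Each internal vertex $v$, with children $v',v''$, has a $\mathsf T$-efficient operator $A_v$ on the registers below it with $\chi^{-1}\le A_v\le\chi$. Define*
$$\tau_v=A_v(\tau_{v'}\otimes\tau_{v''})A_v.$$
*Then $\ln\tau_{\mathrm{root}}$ is $(\mathsf T\kappa\chi^q)$-efficient.*

The next lemma adds implementation error to the analysis of [HHS26].

**Lemma 4.6.** *Let $0\le i_0<i$, $\mathsf B=\mathsf O_{i_0+1}\cdots\mathsf O_{i-1}$, and $\mathsf C=\mathsf O_i$. Let $\nu,\mu$ be as in Theorem 4.4 and classical on the outcome registers. Suppose that $(\rho_{i-1})_{\mathsf B}\le\lambda\mu$, and put*
$$e_i=D(\rho_i\|\rho_{i_0}\otimes\nu)-D(\rho_{i-1}\|\rho_{i_0}\otimes\mu).$$
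*A learner that applies $\widetilde{\mathcal R}$ with $\eta=\epsilon\delta/(6\sqrt\lambda)$ fails in round $i$ with probability at most $4e_i/\epsilon^2+\delta/3$.*

*Proof.* The map $\mathcal R_\nu$ does not change the past outcomes $x$. Hence $\rho_i$ and $\mathcal R_\nu(\rho_{i-1})$ are block diagonal in $x$ with equal weights. Their fidelity is therefore $F=\mathbb E_xF_x$, where $F_x$ is the conditional fidelity. By the Fuchs–van de Graaf inequality and Lemma 3.1,
$$\mathbb E_x\mathsf{TD}\big(\mathcal R_\nu(\rho_{i-1|x}),\rho_{i|x}\big)^2\le1-\mathbb E_xF_x^2\le1-F^2\le e_i.$$
Purifying each $\rho_{i-1|x}$ and applying Cauchy–Schwarz gives
$$\mathbb E_x\mathsf{TD}\big(\widetilde{\mathcal R}(\rho_{i-1|x}),\mathcal R_\nu(\rho_{i-1|x})\big)\le\|(\widetilde V-V)(\rho_{i-1})_{\mathsf B}^{1/2}\|_2\le\sqrt\lambda\,\eta.$$
Apply Markov's inequality to each distance at $\epsilon/2$. ∎

### 4.3 An Algorithm for Sources with Bounded Memory

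**Theorem 4.7.** *For $k\ge1$, there is a learner for $\mathcal C_{n,m}[s,t,k]$ and arbitrary instruments with round complexity $O(s\epsilon^{-2}\delta^{-1})$. It acts only on the last $\ell=O((s+k)\epsilon^{-2}\delta^{-1})$ registers and runs in time $2^{O(s+n)}\ell^{O(k)}\mathrm{poly}(t)$.*

*Proof.* We define the reference states, bound the error, and then show that the reference states are tractable.

Let $N\le2^{s+1}$ be the number of machines of length at most $s$. Set
$$\chi=2^k,\qquad \ell=\left\lceil\frac{12\ln(2N\chi^2)}{\epsilon^2\delta}\right\rceil,\qquad\gamma=\frac1{2\ell}.$$
Run each machine $T$ for $t$ steps, replacing missing or invalid circuits by a fixed channel. Let $\mathcal N^T_j:\mathsf M\to\mathsf O_j\mathsf M$ be its $j$th channel followed by $\mathcal I_j$. We let $\mathcal N^T_1$ begin by resetting $\mathsf M$ to $|0^k\rangle$. Define
$$\widetilde{\mathcal N}^T_j(X)=(1-\gamma)\mathcal N^T_j(X)+\gamma\,\mathrm{Tr}(X)\frac{I}{d\chi}.$$

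Split the rounds into epochs of length $\ell$, and suppose that the epoch of round $i$ starts after round $i_0$. Let $\mu_i^T$ be the state obtained by applying $\widetilde{\mathcal N}^T_{i_0+1},\dots,\widetilde{\mathcal N}^T_i$ to $I/\chi$ and discarding $\mathsf M$. Put $\mu_i=N^{-1}\sum_T\mu_i^T$, with $\mu_{i_0}=1$ within this epoch. These states are classical on the outcomes and satisfy
$$\mathrm{Tr}_{\mathsf O_i}\mu_i=\mu_{i-1},\qquad\mu_i\ge\gamma\,\mu_{i-1}\otimes I/d,\qquad\|\ln\mu_i\|\le\ell\ln(d/\gamma).$$
The learner applies the channel of Lemma 4.6 with $\nu=\mu_i$ and $\lambda=2N\chi^2$.

*Error.* At the start of an epoch, the joint state of the past and the memory is at most $\chi^2\rho_{i_0}\otimes I/\chi$. Each map $\widetilde{\mathcal N}^T_j-(1-\gamma)\mathcal N^T_j$ is completely positive, and $(1-\gamma)^\ell\ge\frac12$. Thus
$$\rho_i\le2N\chi^2\,\rho_{i_0}\otimes\mu_i.$$
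In the first epoch the factor $\chi^2$ is unnecessary, because the memory is reset. The quantities $e_i$ telescope within each epoch, so
$$\sum_{i=1}^me_i\le\ln(2N)+\frac m\ell\ln(2N\chi^2).$$
By Lemma 4.6, the failure probability is at most $\delta$ whenever $m\ge12\ln(2N)/(\epsilon^2\delta)$.

*Running time.* Fix $T$. Pad the list $\widetilde{\mathcal N}^T_{i_0+1},\dots,\widetilde{\mathcal N}^T_i$ at both ends with channels that emit nothing and replace the memory by $I/\chi$. Choose the padded length to be $2^q\le2\ell+4$. Place the normalized Choi states of these channels, in order, on the leaves of a binary tree. They are efficient by Lemma 3.2 and satisfy the bounds of Theorem 4.5 with $\kappa=d\chi^2/\gamma$.

A *bond* consists of the output memory of one leaf and the input reference of the next. Let $\Pi_v$ project every bond between two leaves below $v$ onto the maximally entangled state $\Phi$. Choose
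$$A_v=\chi\,\Pi_v+\tfrac12(I-\Pi_v).$$
Let $\omega_v$ be the normalized Choi state of the composition of the channels below $v$. Projecting one bond onto $\Phi$ composes two channels and multiplies the trace by $\chi^{-2}$. By induction,
$$\Pi_v\tau_v\Pi_v=\omega_v\otimes\Phi\otimes\cdots\otimes\Phi,\qquad \mathrm{Tr}\,\tau_v\le1+\tfrac14\mathrm{Tr}\,\tau_{v'}\,\mathrm{Tr}\,\tau_{v''}\le2.$$

At the root, $\omega_v=(I/\chi)\otimes\mu_i^T\otimes(I/\chi)$. Let $W_0$ be $\chi$ times the isometry that appends $\Phi$ on every bond and $|0^k\rangle$ on the two outer registers. Then $W_0^\dagger\tau^T_{\mathrm{root}}W_0=\mu_i^T$. Consequently $\mu_i=W^\dagger\tau W$, where
$$\tau=\bigoplus_T\tau^T_{\mathrm{root}},\qquad W=N^{-1/2}\sum_T|T\rangle\otimes W_0,\qquad\mathrm{Tr}\,\tau\le2N.$$
We have $\chi^q\le(2\ell+4)^k$. Theorem 4.5 and Lemma 4.3 therefore show that $\mu_i$, and likewise $\mu_{i-1}$, is $\mathsf T$-tractable with $\mathsf T=2^{O(s+n)}\ell^{O(k)}t$. Theorem 4.4 gives the running time. ∎

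### 4.4 An Algorithm for Explicit Sources

**Theorem 4.8.** *Given $N$ sources that are $t$-explicit for the instruments used, there is a learner for this class with round complexity $O(\ln(2N)\epsilon^{-2}\delta^{-1})$. Its running time in round $i$ is $\mathrm{poly}(N,2^n,i,t,\epsilon^{-1},\delta^{-1})$.*

*Proof.* Let $\rho_i^T$ be the prefix states of the sources. Set $\gamma=\epsilon^2\delta/24$ and
$$\mu_i=\frac1{2N}\sum_T(\rho_i^T+d^{-i}I),\qquad\nu_i=(1-\gamma)\mu_i+\gamma\,\mu_{i-1}\otimes I/d.$$
The marginal of $\nu_i$ is $\mu_{i-1}$. Both states are weighted sums of at most $2N$ operators with efficient logarithms, and both are at least $d^{-i}I/2$. Lemma 4.3, applied to the direct sum of those operators, shows that they are tractable.

Apply Lemma 4.6 with $i_0=0$, $\nu=\nu_i$, and $\lambda=2N$. Operator monotonicity of the logarithm gives $D(\rho_i\|\nu_i)\le D(\rho_i\|\mu_i)+2\gamma$. Hence $\sum_ie_i\le\ln(2N)+2\gamma m$, and $m\ge12\ln(2N)/(\epsilon^2\delta)$ suffices. ∎

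## 5 Recovery from Logarithms

### 5.1 Logarithms of Compressions

*Proof of Lemma 4.3.* Let $Q\ge1$ be a parameter. For $E\in\mathbb R$, put
$$G=e^{-E}\tau,\qquad C=\frac{QG}{Q+G}=Q\,a(\ln\tau-E-\ln Q),\qquad S=W^\dagger CW.$$
Define $R_E=(I+e^{-E}\mu)^{-1}$ and $\widetilde R_E=(I+S)^{-1}$. Since $S\le e^{-E}\mu$, we have $0\le\widetilde R_E-R_E\le I$.

Write $Z=C^{1/2}W$. The identity $G-C=C^{1/2}GC^{1/2}/Q$ gives $\mu=e^ES+Z^\dagger\tau Z/Q$. Therefore
$$\mathrm{Tr}\,\mu\widetilde R_E=e^E\,\mathrm{Tr}\frac{S}{I+S}+\frac1Q\mathrm{Tr}\big[\tau\,Z(I+Z^\dagger Z)^{-1}Z^\dagger\big]\le\mathrm{Tr}\,\mu R_E+\frac{\mathrm{Tr}\,\tau}Q.\tag6$$
For the first term we used that $S\mapsto\mathrm{Tr}\,S(I+S)^{-1}$ is increasing. For the second we used $Z(I+Z^\dagger Z)^{-1}Z^\dagger\le I$.

Direct integration gives
$$\ln\mu=L-\int_{-L}^LR_E\,dE+O\big(e^{\|\ln\mu\|-L}\big).$$
Choose $L=\mathrm{poly}(\mathsf T/\eta)$ so that the last term has norm at most $\eta/2$. Define
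$$\widetilde H=L-\int_{-L}^L\widetilde R_E\,dE.$$
The operator $Y=\int_{-L}^L(\widetilde R_E-R_E)\,dE$ satisfies $0\le Y\le2L$. By (6),
$$\|Y\mu^{1/2}\|_2^2\le2L\,\mathrm{Tr}\,\mu Y\le4L^2\,\mathrm{Tr}\,\tau/Q.$$
A choice $Q=\mathrm{poly}(\mathsf T/\eta)$ makes this at most $\eta^2/4$.

Each $\widetilde R_E$ is efficient by Lemma 3.2, and its derivative in $E$ has polynomial norm. A Riemann sum shows that $\widetilde H$ is $(\mathsf T/\eta)$-efficient. ∎

### 5.2 Implementing the Petz Map

*Proof of Theorem 4.4.* We write the map in terms of modular flows, substitute the approximate logarithms, and amplify. In this proof, "polynomial" refers to $\mathsf T,d,1/\gamma,1/\eta$. We obtain error $O(\sqrt\eta)$, which suffices after rescaling $\eta$.

*Kraus operators.* Let $\mathcal U(X)=(\ln\nu)X-X\ln\mu$. This map is self-adjoint for the Hilbert–Schmidt inner product on $\mathsf{BC}$. Define
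$$K_E=b(\mathcal U-E)\big(\nu^{1/2}\mu^{-1/2}\big)=e^{E/2}\,a(\mathcal U-E)(I).\tag7$$
By (2),
$$K_E=\frac12\int\frac{e^{-\mathrm i\theta E}}{\cosh\pi\theta}\,\nu^{\frac12+\mathrm i\theta}\mu^{-\frac12-\mathrm i\theta}\,d\theta.$$
Since $\nu\le d\mu\otimes I$, both $K_E$ and its derivative have norm $O(\sqrt d)$. Plancherel's theorem gives $\int K_E(X\otimes I)K_E^\dagger\,dE=\mathcal R_\nu(X)$. Thus, with $|\Omega\rangle=\sum_c|c\rangle_{\mathsf C}|c\rangle_{\mathsf C'}$, the operator $V=\mathrm{Col}(K_E|\Omega\rangle)$ is a Stinespring isometry of $\mathcal R_\nu$.

*Truncation.* Let $\psi$ purify $\mu$. Using $b(u)^2\le e^{\pm u}$, we obtain
$$\|K_E(\psi\otimes\Omega)\|^2=\|b(\mathcal U-E)(\nu^{1/2})\|_2^2\le\min\big\{e^{-E}\,\mathrm{Tr}\,\nu^2\mu^{-1},\ e^{E}d\big\}\le de^{-|E|}.$$
For $L=\lceil\ln(2d/\eta^2)\rceil$, the contraction $V_L=\mathbf 1_{[-L,L)}V$ therefore satisfies $\|(V-V_L)\psi\|\le\eta$.

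Insert (4) into the last expression of (7). The integrand is
$$\frac{e^{-\mathrm i\theta E}\nu^{\mathrm i\theta}\mu^{-\mathrm i\theta}-e^{\mathrm i\theta E}\nu^{-\mathrm i\theta}\mu^{\mathrm i\theta}}{2\mathrm i\sinh\pi\theta}.$$
For $|E|\le L$, it and its derivative in $\theta$ have norm at most a polynomial times $e^{-\theta}$. The prefactor $e^{E/2}$ is polynomial as well. Discretizing $E$ and $\theta$ gives
$$X=\sum_\theta|w_\theta\rangle\otimes\nu^{\mathrm i\theta}\mu^{-\mathrm i\theta}|\Omega\rangle,\qquad\|\iota X-V_L\|\le\eta.$$
Here $w_\theta\in\mathbb C^\Gamma$ is computable, and $|\Gamma|$, the number of terms, $|\theta|$, and $\|w_\theta\|$ are all polynomial. Since $V_L^\dagger V_L=V^\dagger V_L$, it follows that
$$\|\iota X\psi-V\psi\|=O(\eta),\qquad\|X^\dagger X\psi-\psi\|=O(\eta).\tag8$$

*Approximate logarithms.* Let $\widetilde X$ be obtained from $X$ by using the Hamiltonians of Definition 3.3 with error $\eta'$. Duhamel's formula gives
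$$\|(e^{\mathrm i\theta\widetilde H}-\mu^{\mathrm i\theta})\mu^{1/2}\|_2\le|\theta|\eta',$$
and the same holds for $\nu$.

Call a vector *dominated* if its reduced operator on $\mathsf{BC}$ is at most a polynomial times $\nu$. Because $\gamma\mu\otimes I/d\le\nu\le d\mu\otimes I$, we may equivalently use $\mu\otimes I$ in this definition. On a dominated vector, either approximate flow has error at most a polynomial times $\eta'$.

The vector $\psi\otimes\Omega$ is dominated. Domination is preserved by an exact flow and by a linear combination of polynomial total weight. Hence every vector to which a flow is applied in computing $X\psi$ or $X^\dagger X\psi$ is dominated. The norm of $\widetilde X$ is polynomial, and none of these polynomials depends on $\eta'$. For a small enough inverse-polynomial $\eta'$, (8) therefore holds for the efficient operator $\widetilde X$.

*Amplification.* Apply Lemma 3.2(3) to $\widetilde X$. For each singular value $x$, we have $|p(x)-x|\le\eta+2|1-x^2|$. Hence
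$$\|(Y-\widetilde X)\psi\|\le\eta+2\|(I-\widetilde X^\dagger\widetilde X)\psi\|=O(\eta).$$
On input $\psi$, the branch of the circuit with zero ancillas is thus $O(\eta)$-close to the unit vector $V\psi$, after embedding by $\iota$. The other branches have total norm $O(\sqrt\eta)$. We take this circuit as $\widetilde V$ and discard everything except $\mathsf{BC}$. ∎

## 6 Logarithms of Filter Trees

In this section we prove Theorem 4.5. We first show how to evaluate a deep formula without nesting Lemma 3.2.

### 6.1 Rational Formulas

A *formula* is a tree whose leaves are matrices and whose other nodes take a sum of two arguments, a product of two arguments, or an inverse. Assign to each node a bound $K\ge2$ on the norms of its value and its arguments. The *weight* of the formula is the largest product of these bounds along a path from the root to a leaf. Adjoints, and tensor products with an identity, can be moved to the leaves without changing the weight.

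**Lemma 6.1.** *Suppose that a formula has weight $w$ and each leaf is within $\xi\le w^{-6}$ of a $\mathsf T$-efficient operator. Then its value is within $w^{O(1)}\xi$ of a $(\mathsf Tw)$-efficient operator.*

*Proof.* We write each value as $X=uM^{-1}v$. For a leaf, take $u=X$ and $M=v=I$. For the other nodes, use
$$X_1+X_2:\quad u=(u_1\ \ u_2),\quad M=\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix},\quad v=\binom{v_1}{v_2},$$
$$X_1X_2:\quad u=(u_1\ \ 0),\quad M=\begin{pmatrix}M_1&-v_1u_2\\0&M_2\end{pmatrix},\quad v=\binom0{v_2},$$
$$X_1^{-1}:\quad u=(0\ \ I),\quad M=\begin{pmatrix}M_1&-v_1\\u_1&0\end{pmatrix},\quad v=\binom0I.$$
In the last two cases, $M^{-1}$ equals, respectively,
$$\begin{pmatrix}M_1^{-1}&M_1^{-1}v_1u_2M_2^{-1}\\0&M_2^{-1}\end{pmatrix},\qquad\begin{pmatrix}M_1^{-1}&0\\0&0\end{pmatrix}+\binom{M_1^{-1}v_1}{I}X_1^{-1}\big(-u_1M_1^{-1}\ \ I\big).$$

We claim that $\|M^{-1}v\|,\|uM^{-1}\|\le w^2$ and $\|M^{-1}\|\le w^4$. This is clear for a leaf. Otherwise write $w=Kw_1$, where $w_1$ is the largest weight of an argument. By induction and the displayed expressions, the first two norms are at most $2Kw_1^2\le w^2$. The third is at most $(1+2K)w_1^4\le w^4$.

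The formula has at most $w$ nodes. Thus $M$ has at most $w$ block rows, and each block of $u,M,v$ is zero or, up to sign, an identity or a leaf. Replacing the leaves changes $M$ and $u$ by at most $w\xi\le w^{-5}$. The new inverse has norm at most $2w^4$, and $uM^{-1}v$ changes by $w^{O(1)}\xi$. The new $u,M,v$ are sums of polynomially many efficient blocks, so Lemma 3.2 completes the proof. ∎

### 6.2 Inserting a Well-Conditioned Factor

We represent a positive definite matrix $\sigma$ by
$$J(\sigma)=\mathrm{col}\;b(\ln\sigma-E).$$
Since $\int b^2=1$, this is an approximate isometry. It coherently measures $\ln\sigma$ with constant precision.

**Lemma 6.2.** *Let $\sigma>0$ with $\|\ln\sigma\|\le\Lambda$, and let $\kappa^{-1}\le g\le\kappa$, where $\kappa,\Lambda\ge2$. Put*
$$\sigma'=\sigma g\sigma,\qquad\hat g=\sigma^{-1/4}(\sigma')^{1/4}\sigma^{-1/4}.$$
*Then $\kappa^{-1/4}\le\hat g\le\kappa^{1/4}$. Moreover, if $L$ and $1/\Delta$ exceed a fixed polynomial in $\kappa,\Lambda,1/\xi$, then $J(\sigma')$ and $\hat g$ are values of formulas of constant size and weight $\kappa^{O(1)}$. Up to identity factors, each leaf is $J(\sigma)$, $J(\sigma)^\dagger$, $g$, a computable matrix on at most two grid registers, or an error term of norm at most $\xi$.*

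The important feature is that the weight does not depend on $\Lambda$, on $\xi$, or on the grid.

*Proof.* The bounds on $\hat g$ follow from $\kappa^{-1}\sigma^2\le\sigma'\le\kappa\sigma^2$ and operator monotonicity of the fourth root.

We first derive exact identities on $L^2(\mathbb R)$, where $\mathrm{diag}$ means pointwise multiplication. For Hermitian $H$, abbreviate $a_E=a(H-E)$ and $b_E=b(H-E)$. The following four operators have formulas of constant size and weight in $\mathrm{Col}\,b_E$.

1. **$\mathrm{diag}\,a_E$.** We have
$$a_E=\int_E^\infty b_{E'}^2\,dE'=(\mathrm{Col}\,b)^\dagger\,\mathbf 1_{[E,\infty)}\,\mathrm{Col}\,b.$$
Apply the middle projection controlled on $E$.

2. **$\mathrm{diag}\,b_E$.** Let $f\in L^2(\mathbb R)$ have Fourier transform $2\cosh(\pi\theta)/\cosh(2\pi\theta)$. By (2),
$$b\big((H-E)/2\big)=\int f(E'-E)\,b_{E'}\,dE'.$$
This applies to $\mathrm{Col}\,b$ a functional of norm $\|f\|_2$, controlled on $E$. Then use (1), whose denominator is at least $\frac12$.

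3. **$\mathrm{Col}\,b(2H-E)$.** By (1), $b(2H-2E)=b_E(1-2b_E^2)^{-1}\cdot b_E$. Form this column using item 2, and then apply the dilation $\phi(E)\mapsto\phi(E/2)$, which has norm $\sqrt2$.

4. **$\mathrm{Col}\,c_E$, where $c_E=e^{-(H-E)/8}b_E$.** By (2), this is obtained from $\mathrm{Col}\,b_E$ by the bounded Fourier multiplier $\cosh(\pi\theta)/\cosh(\pi(\theta-\mathrm i/8))$.

By item 3, we may now set $H=2\ln\sigma$. Put $H'=\ln\sigma'$, $y=g-I$, and
$$B_E=I+a_E^{1/2}y\,a_E^{1/2},\qquad Z_E=y(I+a_Ey)^{-1}.$$
We have $B_E=(I-a_E)+a_E^{1/2}g\,a_E^{1/2}\ge\kappa^{-1}$. Hence $(I+a_Ey)^{-1}=I-a_E^{1/2}B_E^{-1}a_E^{1/2}y$ has norm at most $1+\kappa^2$. By item 1, $\mathrm{diag}\,Z_E$ has a formula of constant size and weight $\kappa^{O(1)}$.

With $G=e^{H-E}$, we have $I+e^{H'-E}=(I+G)^{1/2}B_E(I+G)^{1/2}$. Also $B_E^{-1}=I-a_E^{1/2}Z_Ea_E^{1/2}$. Inverting the first identity gives
$$a(H'-E)-a(H-E)=b_EZ_Eb_E.\tag9$$

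Take Fourier transforms in $E$ with kernel $e^{\mathrm i\theta E}$. By (3), the transform of (9) is $\pi(e^{\mathrm i\theta H'}-e^{\mathrm i\theta H})/(\mathrm i\sinh\pi\theta)$. By (2), the transform of $b(H'-E)-b_E$ is $\pi(e^{\mathrm i\theta H'}-e^{\mathrm i\theta H})/\cosh\pi\theta$. Let $\mathcal F$ be the Fourier multiplier $\mathrm i\tanh\pi\theta$, which has norm one. Then
$$\mathrm{Col}\,b(H'-E)=\mathrm{Col}\,b_E+\mathcal F\,(\mathrm{diag}\,b_E)(\mathrm{diag}\,Z_E)\,\mathrm{Col}\,b_E.\tag{10}$$
Next, apply (3) to (9) with $z=\frac14$, and multiply on both sides by $e^{-H/8}$. This gives
$$\hat g=I+\frac1{\sqrt2\,\pi}(\mathrm{Col}\,c_E)^\dagger(\mathrm{diag}\,Z_E)\,\mathrm{Col}\,c_E.\tag{11}$$

It remains to discretize. Every family $X_E$ that occurs above as a column satisfies
$$\|X_E\|+\|\partial_EX_E\|\le\kappa^{O(1)}\min\{1,e^{-(|E|-\Lambda')/4}\},\qquad\Lambda'=2\Lambda+\ln\kappa.$$
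By (5),
$$\|\iota\,\mathrm{col}\,X-\mathrm{Col}\,X\|\le\kappa^{O(1)}\big(\Delta\sqrt{\Lambda'}+e^{-(L-\Lambda')/4}\big).$$
Replace each fixed operator $\mathcal O$ on $L^2(\mathbb R)$ by $\iota^\dagger\mathcal O\iota$, and restrict each functional along $\iota$. Norms do not increase. The resulting matrix entries are integrals of explicit functions and can be computed by quadrature in polynomial time.

Pointwise products and inverses remain exact on the grid. Every other identity holds up to $\kappa^{O(1)}$ times the last error, which is at most $\xi$ for a fine enough grid. Adding each discrepancy as an error leaf makes the formulas exact. ∎

### 6.3 Proof of Theorem 4.5

*The ladder.* Let $v$ have height $p$, with leaves at height $0$. For integers $j$, define
$$\tau_{v,j}=\begin{cases}\tau_v^{\,2^{-j}}&j\le0,\\[2pt] A_v\,(\tau_{v',j-2}\otimes\tau_{v'',j-2})^{1/4}A_v&0<j\le3p,\\[2pt] I&j>3p.\end{cases}$$
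For an internal vertex, the middle expression is also valid at $j=0$. Put
$$g_{v,j}=\tau_{v,j+1}^{-1}\,\tau_{v,j}\,\tau_{v,j+1}^{-1},\qquad\hat g_{v,j}=\tau_{v,j+1}^{-1/4}\,\tau_{v,j}^{1/4}\,\tau_{v,j+1}^{-1/4}.$$
These are the operators $g$ and $\hat g$ of Lemma 6.2 for $\sigma=\tau_{v,j+1}$ and $\sigma'=\tau_{v,j}$.

Both equal $I$ when $j<0$. At a leaf, $g_{v,0}=\tau_v$. At an internal vertex, $g_{v,3p}=A_v^2$, because the children equal $I$ at index $3p-2>3(p-1)$. For $0\le j<3p$, the inner factors $A_v^{\pm1}$ cancel, and
$$g_{v,j}=A_v^{-1}\big(\hat g_{v',j-2}\otimes\hat g_{v'',j-2}\big)A_v^{-1}.\tag{12}$$

*Norms.* Let $\kappa_p=\chi^4\kappa^{2^{-p}}$. We claim that $\kappa_p^{-1}\le g_{v,j}\le\kappa_p$. The boundary cases are immediate. In (12), Lemma 6.2 and induction give the upper bound $\chi^2\kappa_{p-1}^{1/2}=\kappa_p$, and the lower bound is its reciprocal.

Let $\Lambda_p$ be the maximum of $\|\ln\tau_{v,j}\|$ over vertices of height $p$ and $j\ge0$. At indices $j\ge-2$, the logarithms of the children have norm at most $4\Lambda_{p-1}$. Hence $\Lambda_p\le2\ln\chi+2\Lambda_{p-1}$. All these norms are therefore at most some $\Lambda=O(2^q\ln(\kappa\chi))$.

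*The formula.* For $0\le j\le3p$, let *stage* $(v,j)$ compute $J(\tau_{v,j})$ and $\hat g_{v,j}$ by Lemma 6.2, using one common grid. Its input $J(\tau_{v,j+1})$ comes from stage $(v,j+1)$, or is the computable operator $J(I)$. Its input $g_{v,j}$ is a boundary case, or comes through (12) from the children at index $j-2$. Expand these dependencies into a formula for $J(\tau_{\mathrm{root}})$.

Along either kind of dependency, the nonnegative integer $3p-j$ decreases by one. A path therefore meets at most $3q+1$ stages in total, and at most $3p+1$ stages of height $p$. Each stage of height $p$ contributes a factor $\kappa_p^{O(1)}$ to the weight $w$. Thus
$$\ln w=O\Big(q\ln\chi+\sum_{p\ge0}(3p+1)2^{-p}\ln\kappa\Big)=O(q\ln\chi+\ln\kappa).$$

This bound does not depend on the grid. We may therefore make the error leaves smaller than any desired inverse polynomial in $w$ and the target accuracy, using a grid of polynomial size. Each error leaf is then close to the efficient operator $0$. By Lemma 6.1, $J(\tau_{\mathrm{root}})$ can be block-encoded to error $\xi$ in time $\mathrm{poly}(\mathsf T\kappa\chi^q/\xi)$.

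*The logarithm.* Write $J=J(\tau_{\mathrm{root}})$. Since $b^2$ is an even probability density, $H=\int E\,b(H-E)^2\,dE$ for every Hermitian $H$. Restricting to $|E|\le L_0=O(\Lambda+\ln(1/\xi))$ and taking a Riemann sum on a fine enough grid gives
$$\Big\|\ln\tau_{\mathrm{root}}-J^\dagger\Big(\sum_{E\in\Gamma,\ |E|\le L_0}E\,|E\rangle\langle E|\Big)J\Big\|\le\xi.$$
The middle operator has norm at most $L_0$, so it suffices to approximate $J$ within $\xi/L_0$. This proves that $\ln\tau_{\mathrm{root}}$ is $(\mathsf T\kappa\chi^q)$-efficient. ∎

## 7 AI Disclosure

This paper was produced by an AI system. Its proofs have not been independently refereed.

## A Dependence on Description Length and Memory

For completeness, we adapt standard hardness arguments (see [NR06, HHS26]) to our parameters.

**Theorem A.1.** *Suppose that quantum-secure one-way functions exist. Consider learners for $\mathcal C_{1,m}[s,t,k]$ with round complexity $\mathrm{poly}(s,k,\epsilon^{-1},\delta^{-1})$. No such learner runs in time $\mathrm{poly}(s,2^k,t,\epsilon^{-1},\delta^{-1})$, and none runs in time $\mathrm{poly}(2^s,k,t,\epsilon^{-1},\delta^{-1})$.*

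*Proof.* Let $\lambda$ be the security parameter. We use computational-basis instruments and a polynomial $m$ above the round complexity.

For the first claim, hardwire a random seed into a source that emits the output of a pseudorandom generator [HILL99]. This source has $k=1$ and $s=\mathrm{poly}(\lambda)$. With $\epsilon=\delta=1/8$, the learner predicts a random next bit with probability at least $3/4$, a contradiction.

For the second claim, let $f$ be one-way and let $k$ be the length of $(f(z),z)$. The source repeatedly samples such a pair, stores it, and emits it bit by bit. It has $s=O(\log\lambda)$. Take $m$ divisible by $k$ and $\epsilon=\delta=1/(8k)$. The expected prediction errors in a random block sum to at most $1/4$.

An inverter chooses a random block, samples the earlier blocks itself, and appends its challenge $f(z)$. It then uses the learner to generate the remaining bits one at a time. By a hybrid argument, it finds a preimage with probability at least $3/4$. ∎
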